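\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Fnet}{\mathcal{F}^{\mathrm{net}}}

\begin{document}

\title{\Large\bfseries Stable Coalition Structures in Cooperative Integer Programming Games:\\
Pseudo-Polynomial Exact Formulations and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cooperative integer programming games in which $n$ players pool budgets
to buy indivisible items. Lee, Hildebrand and B\"uy\"uktahtak{\i}n gave an exact
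mixed-integer formulation of the payoffs of stable coalition structures. It has
$n2^n$ stability inequalities and uses all $2^n-1$ coalition values. Under full
pooling we give an exact formulation of size $O(n^2B^2)$, where $B$ is the total
budget. Its coefficients come from single-player programs, and its only integer
variables encode the partition. The LP relaxation of a pseudo-polynomial
refinement implies all of their basic and lifted cuts. Under restricted pooling
the size gains a factor exponential in the overlap of the players' item sets,
and we prove unconditionally that formulations of this kind need a nearly
exponential factor. We also prove their conjecture that optimizing over stable
structures is $\Sigma_2^p$-complete. With unary data the problem remains
$\Sigma_2^p$-complete under restricted pooling and becomes NP-complete under
full pooling.
\end{abstract}

\section{Introduction}\label{s:intro}

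Agents who fund indivisible projects can often do better by combining their
budgets. A group will stay together only if it can divide its earnings so that
no part of it prefers to leave. A planner must therefore choose the groups and
the payments at the same time, subject to one condition for every subgroup.

Let $N=\{1,\dots,n\}$, and let $V:2^N\to\mathbb{R}$ with $V(\emptyset)=0$ give
the value of each coalition. For a vector $v$ write $v(s)=\sum_{i\in s}v_i$. The
\emph{Core} of a coalition $c$ is
\[
 \{v\in\mathbb{R}^c:\ v(c)=V(c),\quad v(s)\ge V(s)\ \ \forall s\subseteq c\}.
\]
A \emph{stable coalition structure} (SCS) is a partition of $N$ with a payoff
vector whose restriction to each block is in the Core of that block. We write
$\cS\subseteq\mathbb{R}^N$ for the set of all SCS payoff vectors. An SCS that
maximizes $v(N)$ is \emph{optimal}, or an OSCS.

\citet{lee2026} introduced \emph{cooperative integer programming games} (CIPGs),
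in which $V(c)$ is the optimum of a pooled integer program. Their main theorem
(Theorem~1 of that paper) is an exact mixed-integer extended formulation of
$\cS$. It has binaries $z_{ig}$ that assign player $i$ to group $g$, a copy of
the pooled program for each group, and the inequalities
\begin{equation}\label{eq:gated}
 v(s)\ \ge\ V(s)-M_s\Bigl(|s|-\sum_{i\in s}z_{ig}\Bigr),
 \qquad g\in N,\ s\subseteq N,
\end{equation}
where $M_s\ge\max\{V(s),0\}$. This system is exponential on every instance, and
writing it down takes one integer program per coalition.

We address three questions: when $\cS$ has a small exact formulation; whether a
small formulation can keep the strength of the whole family \eqref{eq:gated};
and how hard it is to compute an OSCS in each regime.

\subsection{Literature Review}

The closest work is that of \citet{lee2026}. Besides the exact formulation, they
show that a uniformly constructible polynomial-size description of $\cS$ would
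imply $\mathrm{NP}=\mathrm{coNP}$. Their argument uses knapsack instances with
large numbers, so it leaves instances with small numbers open. They also show
that the OSCS decision problem is NP-hard and lies in $\Sigma_2^p$, and they
conjecture that it is $\Sigma_2^p$-complete. We know of no later progress on
either point. Earlier models for choosing a stable partition are due to
\citet{guajardo2015}.

Our formulation rests on two classical tools. A dynamic program has a flow
formulation \citep{martin1990}, and dualizing a linear program for separation
replaces a family of cuts by auxiliary variables \citep{martin1991}. Decision
diagrams serve a related purpose in two-stage optimization \citep{lozano2022}.

In cooperative games, dynamic programming gives pseudo-polynomial algorithms for
the least core of weighted voting games \citep{elkind2009}, and decision diagrams
have been used to represent characteristic functions and answer Core questions
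\citep{aadithya2011,ichimura2011}. The networks we use are essentially the path
case of the dynamic programs with which \citet{konemann2020} compute the
nucleolus. Compact linear formulations of the Core are known for 2-matching games
\citep{sanita2024} and for certain $k$-additive games \citep{grabisch2026}. These
Core results concern a fixed coalition. The set $\cS$ is a union over partitions,
and the values to be divided change with the partition.

On the complexity side, $\Sigma_2^p$-completeness is known for core stability in
additive hedonic games \citep{woeginger2013}, where utility is not transferable
and blocking coalitions may cross blocks. It is also known for knapsack
interdiction \citep{caprara2014}, from which one of our reductions starts.

\subsection{Contributions and Outline}

\begin{itemize}
\item \textbf{A small exact formulation.} Any network representing $V$ with $|E|$
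arcs yields an exact formulation of $\cS$ of size $O(n|E|)$ in which only the
partition is integer (Theorem~\ref{thm:main}). For every full-pooling instance,
including those with private constraints, the size is $O(n^2B^2)$. Under
restricted pooling it is pseudo-polynomial whenever the item overlap is bounded.

\item \textbf{Strength.} After a pseudo-polynomial refinement of the network, the
LP relaxation satisfies every inequality \eqref{eq:gated} and every lifted cut of
\citet{lee2026} (Propositions~\ref{prop:cuts} and~\ref{prop:grading}).

\item \textbf{The complexity conjecture.} The OSCS problem is
$\Sigma_2^p$-complete. Large numbers alone or restricted pooling alone suffice
for this. With neither, the problem is NP-complete
(Theorem~\ref{thm:complexity}).

\item \textbf{An unconditional lower bound.} Under restricted pooling with small
data, a single Core can require $2^{\Omega(n/\log n)}$ inequalities in every
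linear extended formulation (Theorem~\ref{thm:xc}).
\end{itemize}

Section~\ref{s:cipg} defines the games and their networks.
Section~\ref{s:formulation} gives the formulation, Section~\ref{s:limits} states
its limits, and Section~\ref{s:conclusion} concludes. The constructions behind
Section~\ref{s:limits} are in the e-companion.

\section{Cooperative Integer Programming Games}\label{s:cipg}

We first recall the model of \citet{lee2026} and then encode all of its coalition
values in one graph. Throughout, $\nu_i:=V(\{i\})$, and
$\Delta(s):=V(s)-\nu(s)$ is the \emph{synergy} of $s$. In terms of the
\emph{surplus} $\xi=v-\nu$, the Core of $c$ is given by $\xi(c)=\Delta(c)$ and
$\xi(s)\ge\Delta(s)$ for $s\subseteq c$. In particular $\xi\ge0$ on the Core.

\subsection{The resource allocation game}\label{ss:game}

Each item $j\in R$ has a positive integer weight $a_j$ and is available to a set
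$I_j\subseteq N$ of players. Player $i$ has an integer budget $b^i\ge0$ and, for
each available item, a rational profit $p^i_j\ge0$ and an integer capacity
$u^i_j\ge0$. Rational weights and budgets are covered by scaling. The set $X^i$
of \emph{plans} of player $i$ consists of the integer vectors $0\le x^i\le u^i$
on its available items that satisfy its private constraints, if any. We assume
$0\in X^i$. For a rational pooling parameter $\alpha\in(0,1]$,
\begin{subequations}\label{eq:V}
\begin{align}
 V(c)=\max\quad&\sum_{i\in c}p^i\cdot x^i\\
 \text{s.t.}\quad&\sum_{i\in c}a\cdot x^i\le\sum_{i\in c}b^i,\label{eq:budget}\\
 &\sum_{i\in I_j\cap c}x^i_j\le\alpha\sum_{i\in I_j\cap c}u^i_j
   &&\forall j\text{ with }|I_j\cap c|\ge2,\label{eq:cap}\\
 &x^i\in X^i&&\forall i\in c.
\end{align}
\end{subequations}
\citet{lee2026} allow the integer total of a common item to be split
continuously among members, under assumptions that leave $V$ unchanged. The case
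$\alpha=1$ is \emph{full pooling}, and there \eqref{eq:cap} is redundant. The
case $\alpha<1$ is \emph{restricted pooling}.

Our size bounds use four parameters. Let $B$ and $W$ be positive integers such
that $\sum_i b^i\le B$ and no player spends more than $W$ in a feasible solution
of \eqref{eq:V}. One may always take $W=B$. Let
$U:=\max_j\sum_{i\in I_j}u^i_j$. Call item $j$ \emph{capped} if $\alpha<1$ and
$|I_j|\ge2$, and define the \emph{overlap}
\[
 \omega:=\max_{k\in N}\ \bigl|\{j\text{ capped}:\ \min I_j\le k\le\max I_j\}\bigr|.
\]
Any numbering of the players may be used. Under full pooling $\omega=0$, however
many items the players share.

\subsection{Network structure of the characteristic function}

\begin{definition}[Value network]\label{def:network}
A \emph{value network} for $(N,V)$ is an acyclic directed multigraph with an
origin $o$, a sink $t\ne o$ and arc set $E$, in which every node and arc lies on
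an $o$--$t$ path. Each arc $e$ has a profit $p_e$ and a label
$\ell(e)\subseteq N$. The labels along any $o$--$t$ path $P$ are pairwise
disjoint, and their union is denoted $s(P)$. We require
\[
 V(s)=\max\Bigl\{\sum_{e\in P}p_e:\ s(P)=s\Bigr\}\qquad\forall s\subseteq N.
\]
\end{definition}

From now on a \emph{path} is an $o$--$t$ path unless other endpoints are named.
Every game has the \emph{table network}, made of $2^n$ parallel arcs, one with
label $s$ and profit $V(s)$ for each $s$. The resource allocation game has a
network that can be far smaller, because one number records the effect of any set
of players on the budget row.

\begin{proposition}[Budget network]\label{prop:network}
The game \eqref{eq:V} has a value network with
$O\bigl(nBW(2U+2)^{3\omega}\bigr)$ arcs. Its profits are obtained from at most
$n(W+1)(U+1)^\omega$ single-player integer programs. Without private constraints,
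it can be built in time polynomial in the input length and the bound on its
number of arcs.
\end{proposition}

\begin{proof}
The \emph{type} of a plan $x\in X^k$ with $a\cdot x\le W$ consists of its
spending $w=a\cdot x$ and its entries $x_j$ on capped items. At most $\omega$
capped items are available to player $k$, so that player has at most
$(W+1)(U+1)^\omega$ types. The profit of a type is the largest profit of a plan
of that type. Finding it, or finding that no such plan exists, is a single-player
program. Without private constraints it is a bounded knapsack equation with
right-hand side at most $W$, which dynamic programming solves in time polynomial
in $W$ and the input length.

The network has layers $0,\dots,n$. A node in layer $k$ stores a balance
$r\in\{-B,\dots,B\}$. For each capped $j$ with $\min I_j\le k<\max I_j$ it also
stores a record $(\eta_j,\mu_j,y_j)\in\{0,1,2\}\times\{0,\dots,U\}^2$. The record
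holds the number of selected players of $I_j$, truncated at two, their total
capacity, and their total use of $j$. The origin is the node of layer $0$ with
$r=0$.

Each node of layer $k-1$ has one outgoing arc with empty label and profit zero.
It also has one arc with label $\{k\}$ for each type of player $k$, carrying the
profit of that type. The head of an arc is determined in three steps.
\begin{enumerate}
\item Open a record $(0,0,0)$ for each capped $j$ with $\min I_j=k$.
\item If the arc has label $\{k\}$, add $w-b^k$ to $r$, and replace the record of
each capped $j$ available to $k$ by
$(\min\{2,\eta_j+1\},\ \mu_j+u^k_j,\ y_j+x_j)$. Omit the arc if a coordinate
leaves its range.
\item Drop the records with $\max I_j=k$. Omit the arc if one of them has
$\eta_j=2$ and $y_j>\alpha\mu_j$.
\end{enumerate}
Join each node of layer $n$ with $r\le0$ to the sink by an arc with empty label
and profit zero. Finally, delete all nodes and arcs that lie on no path.

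A path selects a coalition $s$ and a type for each member. Its last arc enforces
\eqref{eq:budget}, and step~3 enforces \eqref{eq:cap}. Both constraints depend
only on the types, so choosing a best plan of each type gives a feasible solution
for $s$ with the profit of the path. Conversely, take a feasible solution for
$s$. Its partial sums of spending and of budgets both lie in $[0,B]$, so the
balance stays in range, and the records stay in range by the definition of $U$.
Its types therefore trace a path of at least the same profit.

Each layer has at most $(2B+1)\bigl(3(U+1)^2\bigr)^\omega$ nodes, each with at
most $1+(W+1)(U+1)^\omega$ outgoing arcs. Since $3(U+1)^3\le(2U+2)^3$, the arc
bound follows.
\end{proof}

\section{A Mixed-Integer Formulation}\label{s:formulation}

Each group uses the network twice. A flow certifies that the group can earn what
it pays out. Node potentials certify that no subset of the group can earn more
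than it receives. Both certificates are linear, so production needs no integer
variables.

\subsection{The network formulation}

Fix a value network. The \emph{gain} of an arc is $q_e:=p_e-\nu(\ell(e))$, and
the gain $q(P)$ of a path is the sum of the gains of its arcs. Since labels on a
path are disjoint,
\begin{equation}\label{eq:gain}
 \Delta(s)=\max\{q(P):\ s(P)=s\}\qquad\forall s\subseteq N.
\end{equation}
Put $M_e:=\max\{0,\max_{P\ni e}q(P)\}$ and $M:=\max_eM_e$. The numbers $\nu_i$
and $M_e$ are found by longest-path computations. Write $e^-$ and $e^+$ for the
tail and head of $e$.

Groups are indexed by $g\in N$, and $c(g):=\{i:z_{ig}=1\}$. The variable
$\xi_{ig}$ is the surplus that group $g$ pays to player $i$. Group $g$ also has
arc variables $f^g_e$ and node variables $\lambda^g$. Let $\Fnet$ be the set of
solutions of the following system, imposed for all $i,g\in N$ and $e\in E$:
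\begin{subequations}\label{eq:net}
\begin{align}
 &\sum_{g'\in N}z_{ig'}=1,\qquad z_{ig}\le z_{gg},\qquad
   z_{ig}=0\ \text{ if }i<g,\qquad z_{ig}\in\{0,1\},\label{eq:part}\\
 &v_i=\nu_i+\sum_{g'\in N}\xi_{ig'},\qquad 0\le\xi_{ig}\le Mz_{ig},\label{eq:pay}\\
 &f^g\ge0\text{ is an $o$--$t$ flow of value }1,\qquad
   \sum_{e':\,i\in\ell(e')}f^g_{e'}=z_{ig},\label{eq:flow}\\
 &\sum_{k\in N}\xi_{kg}\le\sum_{e'\in E}q_{e'}f^g_{e'},\label{eq:earn}\\
 &\lambda^g_o=\lambda^g_t=0,\qquad
   \lambda^g_{e^+}-\lambda^g_{e^-}\ \ge\
   q_e-\sum_{k\in\ell(e)}\bigl(\xi_{kg}+M_e(1-z_{kg})\bigr).\label{eq:pot}
\end{align}
\end{subequations}
The indexing of each block by its smallest member in \eqref{eq:part}, and the use
of per-group payoffs in \eqref{eq:pay}, follow \citet{lee2026}. In \eqref{eq:pot}
a deviating set is charged the surplus of each member of the group that it uses,
and the prohibitive price $M_e$ for each outsider.

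\subsection{Exactness and size}

\begin{lemma}[Path inequalities]\label{lem:path}
Fix $g$ and real vectors $z,\xi$. Potentials $\lambda^g$ satisfying
\eqref{eq:pot} exist if and only if every path $P$ satisfies
\begin{equation}\label{eq:path}
 q(P)\ \le\ \sum_{i\in s(P)}\xi_{ig}+\sum_{e\in P}M_e\sum_{i\in\ell(e)}(1-z_{ig}).
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{eq:pot} along $P$ gives \eqref{eq:path}. Conversely, take the
right-hand sides of \eqref{eq:pot} as arc lengths. At each node other than $t$,
let $\lambda^g$ be the length of a longest path from $o$ to that node, and set
$\lambda^g_t=0$. No arc leaves $t$, so all arcs that do not enter $t$ satisfy
\eqref{eq:pot}. The arcs entering $t$ do too, because \eqref{eq:path} says that
every $o$--$t$ path has length at most zero.
\end{proof}

\begin{theorem}[Small exact extended formulation]\label{thm:main}
For every game and every value network for it,
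\[
 \operatorname{proj}_v(\Fnet)=\cS.
\]
In particular, an OSCS is found by maximizing $v(N)$ over $\Fnet$. Moreover:
\begin{itemize}
\item[(i)] The system has $O(n|E|)$ variables and constraints. Its only integer
variables are the $n(n+1)/2$ binaries $z_{ig}$ with $i\ge g$. Fixing them leaves
a polyhedron that projects onto the product of the Cores of the blocks.
\item[(ii)] For the resource allocation game under full pooling, the size can be
taken to be $O(n^2BW)$, and hence $O(n^2B^2)$. The coefficients are obtained from
at most $n(W+1)$ single-player programs.
\item[(iii)] For every $\alpha\in(0,1]$, the size can be taken to be
$O\bigl(n^2BW(2U+2)^{3\omega}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
The solutions of \eqref{eq:part} correspond bijectively to the partitions of $N$.
Fix one. We show that $v$ extends to a solution of
\eqref{eq:pay}--\eqref{eq:pot} exactly when it lies in the Core of every block.

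($\subseteq$) Take a solution and a group $g$, and write $c=c(g)$. By
\eqref{eq:pay}, $\xi_{ig}=v_i-\nu_i$ for $i\in c$ and $\xi_{ig}=0$ otherwise. The
network is acyclic, so $f^g$ is a convex combination of paths. A path carries
each player at most once, so by \eqref{eq:flow} the total weight of the paths
with $i\in s(P)$ is $z_{ig}\in\{0,1\}$. Hence every path of positive weight has
$s(P)=c$. Now \eqref{eq:earn} and \eqref{eq:gain} give $v(c)\le V(c)$.

For $s\subseteq c$, choose a path with $s(P)=s$ and $q(P)=\Delta(s)$. The last
sum in \eqref{eq:path} vanishes on this path, so $v(s)\ge V(s)$. The case $s=c$
gives $v(c)=V(c)$. Thus $v$ restricted to $c$ is in the Core.

($\supseteq$) Let $v$ be in the Core of every block, and set
$\xi_{ig}:=(v_i-\nu_i)z_{ig}$. These numbers are nonnegative, and for each $g$
they sum to $\Delta(c(g))\le M$. This gives \eqref{eq:pay}. For each $g$,
including those with $c(g)=\emptyset$, send one unit along a path with
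$s(P)=c(g)$ and gain $\Delta(c(g))$. This gives \eqref{eq:flow} and
\eqref{eq:earn}.

It remains to check \eqref{eq:path} for an arbitrary path $P$. All terms on its
right-hand side are nonnegative. If $s(P)\subseteq c(g)$, then
$q(P)\le\Delta(s(P))\le\sum_{i\in s(P)}\xi_{ig}$ by the Core inequality.
Otherwise some arc $e\in P$ carries a player outside $c(g)$, and the right-hand
side is at least $M_e\ge q(P)$. Lemma~\ref{lem:path} now supplies the potentials.

For the size, the network has at most $|E|+1$ nodes. Also $|E|\ge n$, since each
singleton must occur as a label. So each group contributes $O(|E|)$ variables and
constraints, which proves (i). Parts (ii) and (iii) follow from
Proposition~\ref{prop:network}.
\end{proof}

\begin{example}[The benchmark family]
In the cooperative knapsack games of \citet{lee2026}, capacities are $1$, weights
are integers of at most $10$, and each budget is $0.3$ times the total weight
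available to the player. After multiplying weights and budgets by $10$ we may
take $B=30n|R|$ and $W=100|R|$. Under full pooling this family therefore has an
exact formulation of size $O(n^3|R|^2)$, constructible in polynomial time. At
$\alpha=0.5$ the same instances have large overlap, and
Theorem~\ref{thm:main}(iii) gives no saving at the sizes tested there.
\end{example}

\subsection{Implied stability cuts}

\citet{lee2026} strengthen \eqref{eq:gated}, for $\nu\ge0$ and $\Delta(s)\ge0$,
to the lifted cut
\begin{equation}\label{eq:lifted}
 v(s)\ \ge\ \Delta(s)\Bigl(\sum_{i\in s}z_{ig}-|s|+1\Bigr)+\sum_{i\in s}\nu_iz_{ig}.
\end{equation}
We now show that a small formulation can contain all of these cuts. Call a value
network \emph{graded} if any two paths that share an arc have the same gain. The
table network is graded.

\begin{proposition}[Dominance]\label{prop:cuts}
If the network is graded, every point of the LP relaxation of \eqref{eq:net}
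satisfies
\begin{equation}\label{eq:strong}
 v(s)\ \ge\ V(s)-\max\{\Delta(s),0\}\Bigl(|s|-\sum_{i\in s}z_{ig}\Bigr)
 \qquad\forall g\in N,\ s\subseteq N.
\end{equation}
If $\nu\ge0$, it therefore satisfies all inequalities \eqref{eq:gated}, and all
inequalities \eqref{eq:lifted} with $\Delta(s)\ge0$.
\end{proposition}

\begin{proof}
Choose a path with $s(P)=s$ and $q(P)=\Delta(s)$. Since the network is graded,
$M_e=\max\{\Delta(s),0\}$ on every arc of $P$. Substituting this and
$\xi_{ig}\le v_i-\nu_i$ into \eqref{eq:path} gives \eqref{eq:strong}. Now let
$\nu\ge0$. Then $\max\{\Delta(s),0\}\le M_s$, which gives \eqref{eq:gated}. If
$\Delta(s)\ge0$, the right-hand side of \eqref{eq:strong} exceeds that of
\eqref{eq:lifted} by $\sum_{i\in s}\nu_i(1-z_{ig})\ge0$.
\end{proof}

\begin{proposition}[Cost of grading]\label{prop:grading}
Suppose the profits in \eqref{eq:V} are integers, and let $\Pi\ge\sum_ip^i\cdot u^i$
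be a positive integer. The budget network can be made graded by increasing its
size by a factor $O(\Pi^2)$.
\end{proposition}

\begin{proof}
On an initial segment of a path, the total profit and the sum of the singleton
values are both integers in $[0,\Pi]$. So the gain of the segment lies in
$J:=\{-\Pi,\dots,\Pi\}$. Replace each node $\rho$ by copies $(\rho,\gamma,T)$
with $\gamma,T\in J$. Replace each arc $e$ by the arcs from $(e^-,\gamma,T)$ to
$(e^+,\gamma+q_e,T)$ for which both ends exist, keeping its label and profit.
For each $T$, join a new origin to $(o,0,T)$ and join $(t,T,T)$ to a new sink,
using empty labels and zero profits. Delete whatever lies on no path. Old and new
paths correspond bijectively, with equal coalitions and profits. Each new arc
belongs to a single $T$, and every path through it has gain $T$.
\end{proof}

Profits in the benchmark family are at most $100$, so under full pooling the
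graded formulation also has polynomial size there.

\section{The Complexity of Computing an OSCS}\label{s:limits}

The size in Theorem~\ref{thm:main} depends on the magnitude of the data and on
the overlap. This section shows that neither dependence can be removed. All
instances here have integer data and no private constraints, and $\alpha$ is a
fixed rational number.

\subsection{The decision problem}

The \emph{OSCS problem} asks, for an instance and an integer $K$, whether some
$v\in\cS$ has $v(N)\ge K$. It lies in $\Sigma_2^p$
\citep[Proposition~EC.4]{lee2026}.

\begin{theorem}[Complexity of the OSCS problem]\label{thm:complexity}
The following hold, and in each case hardness holds with all capacities equal
to $1$.
\begin{itemize}
\item[(i)] For every $\alpha\in(0,1]$, the problem with binary-encoded data is
$\Sigma_2^p$-complete, even if each item is available to one player. For every
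fixed $\varepsilon\in(0,1/3)$ it is $\Sigma_2^p$-hard to distinguish OSCS value
$K$ from OSCS value at most $(2/3+\varepsilon)K$.
\item[(ii)] For every $\alpha\in(0,1)$, the problem with unary data is
$\Sigma_2^p$-complete, even if each item is available to at most two players and
$V$ is computable in polynomial time.
\item[(iii)] With unary data, the problem is \textup{NP}-complete if $\alpha=1$,
and more generally if $\omega$ is bounded by a constant.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{ec:complexity}. Parts (i) and (ii) build on the
familiar empty Core of the three-player majority game. The target $K$ can be
reached only by a block containing three distinguished players, and the other
members of that block encode an existential choice. Two of the three pairs of
distinguished players always have a valuable deviation. The third pair has one
exactly when the block contains a counterexample to the choice, and the three
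deviations together make the Core empty.

\begin{corollary}[No compact model of the optimum]\label{cor:none}
Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm converts every
instance in Theorem~\ref{thm:complexity}(i), or every instance in
Theorem~\ref{thm:complexity}(ii), into a mixed-integer linear program whose
maximum is the OSCS value.
\end{corollary}

\begin{proof}
Mixed-integer linear feasibility is in NP. Such an algorithm would therefore give
$\mathrm{coNP}\subseteq\Sigma_2^p\subseteq\mathrm{NP}$.
\end{proof}

For mixed-integer linear models this strengthens Corollary~EC.1 of
\citet{lee2026} in two ways. It covers models that reproduce only the optimal
value, and under restricted pooling it excludes pseudo-polynomial size as well.

\subsection{An unconditional lower bound}

Both \eqref{eq:net} and the formulation of \citet{lee2026} become linear extended
formulations of the Core of $N$ when their integer variables are fixed suitably.
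For the latter, one fixes the grand coalition and an optimal plan for it. For
formulations with this property no complexity assumption is needed.

\begin{theorem}[Extension complexity under restricted pooling]\label{thm:xc}
For every $\alpha\in(0,1)$ there is an infinite family of instances with $O(n)$
items, $U\le2$ and data polynomial in $n$, such that every linear extended
formulation of the Core of $N$ has $2^{\Omega(n/\log n)}$ inequalities.
\end{theorem}

The proof, in Section~\ref{ec:xc}, transfers the bound of \citet{goos2018} for
independent set polytopes. These instances have $\omega=O(n)$. Hence, among
formulations with the property above, the factor $2^{O(\omega)}$ that
Theorem~\ref{thm:main}(iii) gives for $U\le2$ cannot be reduced to
$2^{o(\omega/\log\omega)}$.

\section{Conclusion}\label{s:conclusion}

Under full pooling, the stable payoffs of the resource allocation game have an
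exact formulation of pseudo-polynomial size, and for small data it can carry
every basic and lifted stability cut without separation. Any $\alpha<1$ changes
this: with small data, the OSCS problem moves from NP-complete to
$\Sigma_2^p$-complete.

Two questions remain. Our bounds are theoretical, and we have not tested at what
number of players \eqref{eq:net} becomes faster than lazy cut generation. It is
also open whether the factor $3/2$ in Theorem~\ref{thm:complexity}(i) can be
increased.

\clearpage
\setcounter{section}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theHsection}{EC.\arabic{section}}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\begin{center}{\large\bfseries E-Companion}\end{center}

All capacities below are $1$. A player \emph{owns} an item if the item is
available to that player only.

\section{Games of Projects and Conflicts}\label{ec:conflict}

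\citet{lee2026} observe that two players who share a binary item can lose value
by merging. We place one such item on each edge of a graph.

A \emph{conflict system} on $N$ has three parts: positive integer \emph{masses}
$\beta_i$; a graph $H$ on $N$ with a positive even \emph{penalty} $\pi_e$ on each
edge; and a list of \emph{projects}, each with an owner, a positive integer size
and a positive integer profit. We require that the size of each project exceed
both the mass of its owner and $\beta(N)/2$. Let $\Phi(c)$ be the largest profit
of a project owned in $c$ whose size is at most $\beta(c)$, or $0$ if there is
none. Let $\pi(c)$ be the total penalty of the edges with both ends in $c$.

\begin{lemma}[Realization]\label{lem:realize}
Fix $\alpha\in(0,1)$. From a conflict system one can construct in polynomial time
an instance of \eqref{eq:V} with
\[
 \Delta(c)=\Phi(c)-\pi(c)\qquad\forall c\subseteq N.
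\]
It has one item per project and one per edge, each available to at most two
players. Its data are integers bounded by a polynomial in $n$ and the given
numbers, and $V$ is computable in polynomial time.
\end{lemma}

\begin{proof}
Let $D:=1+\sum_i\deg_H(i)$ and $\theta:=2-\lfloor2\alpha\rfloor\in\{1,2\}$. Give
player $i$ the budget $D\beta_i+\deg_H(i)$. A project becomes an item with the
same owner and profit, and weight $D$ times its size. An edge $e$ becomes an item
of weight $1$, available to its two ends at profit $\pi_e/\theta$.

The budget of $c$ lies in $[D\beta(c),D\beta(c)+D)$. So $c$ can afford a set of
projects exactly when their total size is at most $\beta(c)$, and such a set
contains at most one project. After that purchase at least
$\sum_{i\in c}\deg_H(i)$ remains, which pays for every available unit of every
edge item. Thus projects contribute $\Phi(c)$ to $V(c)$, and the budget does not
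restrict the edge items.

An edge with one end in $c$ contributes $\pi_e/\theta$. By \eqref{eq:cap}, an
edge with both ends in $c$ contributes
$\lfloor2\alpha\rfloor\pi_e/\theta=2\pi_e/\theta-\pi_e$. No player can afford its
own project, so $\nu_i=\sum_{e\ni i}\pi_e/\theta$. Therefore
$V(c)=\nu(c)+\Phi(c)-\pi(c)$.
\end{proof}

\section{Complexity of the OSCS Problem}\label{ec:complexity}

Membership in $\Sigma_2^p$ is known, so for parts (i) and (ii) we prove hardness.

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(i)]
An instance of \textsc{Knapsack Interdiction} has a set $Z$ of objects, with
integer removal costs $r_k\ge0$, weights $w_k\ge1$ and profits $p_k\ge0$, and
integers $A,C,K_0\ge0$. For $T\subseteq Z$ let
$\kappa(T):=\max\{p(T'):T'\subseteq T,\ w(T')\le C\}$. Deciding whether some $T$
has $r(Z\setminus T)\le A$ and $\kappa(T)\le K_0$ is $\Sigma_2^p$-complete
\citep{caprara2014}. With $r_0:=\max\{0,r(Z)-A\}$, the first condition reads
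$r(T)\ge r_0$.

\emph{Construction.} Let $D:=r(Z)+1$ and $Q:=2C+1$, and choose an integer
$L>K_0+p(Z)/\varepsilon$. Each $k\in Z$ is a player with budget $r_k$ who owns an
\emph{ordinary} item of weight $Dw_k$ and profit $p_k$. There are three more
players $h_1,h_2,h_3$, called \emph{hubs}, each with budget $DQ$, and three
\emph{special} items:
\begin{center}
\begin{tabular}{cccc}
\toprule
Special item&Owner&Weight&Profit\\
\midrule
1&$h_1$&$2DQ$&$2L$\\
2&$h_2$&$D(2Q-C)$&$2L-K_0$\\
3&$h_1$&$3DQ+r_0$&$3L$\\
\bottomrule
\end{tabular}
\end{center}
Set $K:=3L$. No item is shared, so $\alpha$ plays no role.

A coalition with $d$ hubs has budget in $[dDQ,dDQ+D)$. Thus any special item
needs at least two hubs. Two special items weigh at least
$2D(2Q-C)=D(3Q+1)$, so at most one is bought in an entire partition. Special
item~3 is affordable exactly for the coalitions $\{h_1,h_2,h_3\}\cup T$ with
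$r(T)\ge r_0$, and then no block can buy anything else. A partition is therefore
worth $3L$ if it buys special item~3, and at most
$2L+p(Z)\le(2/3+\varepsilon)K<K$ otherwise.

\emph{From a solution to an SCS.} Suppose $r(T)\ge r_0$ and $\kappa(T)\le K_0$.
Form the block $c=\{h_1,h_2,h_3\}\cup T$, of value $3L$, and leave the other
players as singletons. Pay $L$ to each hub and $0$ to everyone else. A subset of
$c$ with no hub is worth $0$, one with one hub at most $p(Z)<L$, and one with
three hubs at most $3L$. Consider a subset with two hubs. Without a special item
it earns at most $p(Z)$. With special item~1 it has less than $D$ left and earns
$2L$. With special item~2 it has less than $D(C+1)$ left and earns at most
$2L-K_0+\kappa(T)\le2L$. So this is an SCS of value $K$.

\emph{From an SCS to a solution.} Suppose an SCS has value above $2L+p(Z)$. Then
it has a block $c=\{h_1,h_2,h_3\}\cup T$ with $r(T)\ge r_0$ and $v(c)=3L$. The
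subsets $\{h_1,h_2\}$, $\{h_1,h_3\}$ and $\{h_2,h_3\}\cup T$ are worth at least
$2L$, $2L$ and $2L-K_0+\kappa(T)$. No player belongs to all three, and $v\ge0$.
Adding their Core inequalities gives $6L\ge6L-K_0+\kappa(T)$, so
$\kappa(T)\le K_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(ii)]
Let $\varphi(x,y)$ be a CNF formula with three literals per clause, where
$x=(x_1,\dots,x_k)$. Deciding whether some assignment $\sigma$ of $x$ makes
$\varphi(\sigma,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete
\citep{stockmeyer1976,wrathall1976}. By adding tautological clauses
$(l\vee y_0\vee\neg y_0)$, with $l$ a literal over $x$ and $y_0$ a new
$y$-variable, we may assume that $x_i$ and $\neg x_i$ occur equally often for
each $i$. Let $m$ be the resulting number of clauses.

\emph{The graph.} We extend the standard graph that reduces satisfiability to
independent set. Take a \emph{choice vertex} for each of the $2k$ literals over
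$x$, and an \emph{occurrence vertex} for each of the $3m$ literal occurrences.
Join two vertices if they carry complementary literals or are occurrences in the
same clause. Call the $k$ edges between choice vertices \emph{heavy}.

For an assignment $\sigma$, let $T_\sigma$ consist of all occurrence vertices and
the $k$ choice vertices that are true under $\sigma$. It spans no heavy edge.
Since occurrences are balanced, the number $e_0$ of edges that it spans does not
depend on $\sigma$. An independent subset of $T_\sigma$ of size $k+m$ consists of
all $k$ of its choice vertices and one occurrence from each clause, with no two
literals complementary. Such a subset exists if and only if
$\varphi(\sigma,\cdot)$ is satisfiable.

\emph{The game.} The players are the vertices, each of mass $1$, and three
isolated hubs $h_1,h_2,h_3$, each of mass $Q:=2k+3m+1$. The total mass is $4Q-1$.
Heavy edges have penalty $4e_0+4$, and all other edges have penalty $4$. There
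are three projects:
\begin{center}
\begin{tabular}{cccc}
\toprule
Project&Owner&Size&Profit\\
\midrule
1&$h_1$&$2Q$&$3$\\
2&$h_2$&$2Q+k+m$&$3$\\
3&$h_1$&$3Q+k+3m$&$4e_0+4$\\
\bottomrule
\end{tabular}
\end{center}
This is a conflict system with polynomially bounded numbers. Apply
Lemma~\ref{lem:realize} and set $K:=\nu(N)+4$. For every $\sigma$, the coalition
$c_\sigma:=\{h_1,h_2,h_3\}\cup T_\sigma$ has $\Delta(c_\sigma)=4$.

\emph{From an assignment to an SCS.} Suppose $\varphi(\sigma,\cdot)$ is
unsatisfiable. Form $c_\sigma$, leave the other players as singletons, and give
the whole surplus $4$ to $h_1$. A proper subset $s$ of $c_\sigma$ cannot afford
project~3, so $\Delta(s)\le3$. This settles the subsets containing $h_1$. If
$h_1\notin s$ and $\Phi(s)=0$, then $\Delta(s)\le0$. If $h_1\notin s$ and
$\Phi(s)>0$, then $s$ affords project~2 with at most two hubs, so it contains at
least $k+m$ vertices of $T_\sigma$. These span an edge, and $\Delta(s)\le3-4<0$.
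So this is an SCS of value $K$.

\emph{From an SCS to an assignment.} Take an SCS of value at least $K$. At most
one block has mass $2Q$ or more, and every block of smaller mass has
$\Delta\le0$. Hence some block $c$ has $\Delta(c)\ge4$. It must afford project~3
and span no heavy edge. The first condition forces it to contain all three hubs
and at least $k+3m$ vertices. The second allows at most one choice vertex per
variable. Hence $c=c_\sigma$ for some $\sigma$, and its surplus satisfies
$\xi(c)=4$.

Suppose $T_\sigma$ had an independent subset $S$ of size $k+m$. Then
$\{h_1,h_2\}$, $\{h_1,h_3\}$ and $\{h_2,h_3\}\cup S$ would each have synergy $3$.
No player belongs to all three and $\xi\ge0$, so their Core inequalities would
give $8=2\xi(c)\ge9$. Therefore $\varphi(\sigma,\cdot)$ is unsatisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(iii)]
\emph{Membership.} By Proposition~\ref{prop:network} and Theorem~\ref{thm:main},
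system \eqref{eq:net} can be built in polynomial time. Guess $z$ and solve the
remaining linear program.

\emph{Hardness.} We reduce from \textsc{3-Partition}, which is strongly
NP-complete \citep{garey1979}. Its input is $3m$ integers, each strictly between
$T/4$ and $T/2$, with sum $mT$. It asks whether they can be divided into $m$ sets
of sum $T$.

Let $D:=mT+1$ and $\gamma_l:=(m+1)(m^3+l)$ for $l=1,\dots,m$. There are $3m$
\emph{number players}, whose budgets are the given integers, and $m^2$ \emph{coin
players}, each with budget $D$. None of them has an item. There are also $m$
\emph{owners} with budget $0$. Owner $l$ has three items, whose pairs of weight
and profit are, in order,
\[
 (mD,\ m\gamma_l),\qquad \bigl((m+1)D,\ (m+1)\gamma_l\bigr),\qquad (T,\ 1).
\]
Call the first two \emph{large}. No item is shared, so $\omega=0$. Set
$K:=m\sum_l\gamma_l+m$.

Given a 3-partition, form $m$ blocks, each with one owner, $m$ coin players and
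one of the sets. The block of owner $l$ is worth at least $m\gamma_l+1$. Pay its
whole value to the owner. Subsets without the owner are worth $0$, and no subset
is worth more than the block. This is an SCS of value at least $K$.

For the converse, note that the total budget is $m^2D+mT<(m^2+1)D$. A feasible
purchase for $N$ with at least $m$ large items therefore contains exactly the $m$
first items and no second item. A purchase with fewer large items earns at most
$(m^2-1)\gamma_m+m$. This is less than $K$, because
\[
 (m^2-1)\gamma_m=(m+1)(m^5-m)<m^2\gamma_1.
\]
So the only purchase that earns at least $K$ consists of all first and third
items, and it exhausts the total budget.

Take an SCS of value at least $K$. The optimal purchases of its blocks combine
into this purchase, so each block spends exactly its own budget. A block $c$ with
$k$ owners thus has budget $kmD+kT$. Both $kT$ and the total budget of the number
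players are less than $D$. Hence $c$ has exactly $km$ coin players, its numbers
sum to $kT$, and $V(c)=m\sum_{l\in c}\gamma_l+k$, the sum being over its owners.

Suppose $k\ge2$, so that $c$ has at least $m+1$ coin players. Let $\mu$ be their
average payoff. For $d\in\{m,m+1\}$, owner $l$ together with any $d$ coin players
is worth at least $d\gamma_l$. Averaging these Core inequalities over the choice
of coin players in $c$ gives
\[
 v_l+d\mu\ge d\gamma_l,\qquad d\in\{m,m+1\}.
\]
Put $\delta_l:=v_l+m(\mu-\gamma_l)$. The case $d=m$ gives $\delta_l\ge0$, and the
case $d=m+1$ gives $\gamma_l-\mu\le\delta_l$. From $v_l\ge0$ we get
$\mu-\gamma_l\le\delta_l/m$. Thus $|\mu-\gamma_l|\le\delta_l$. Since the number
players have nonnegative payoffs,
\[
 \sum_{l\in c}\delta_l\le V(c)-m\sum_{l\in c}\gamma_l=k\le m.
\]
Two distinct owners $l,l'$ in $c$ would then satisfy $|\gamma_l-\gamma_{l'}|\le m$,
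whereas these numbers differ by at least $m+1$. So every block has $k\le1$, and
the $m$ blocks that contain an owner give a 3-partition.
\end{proof}

\section{Extension Complexity of the Core}\label{ec:xc}

For a graph $G$, let $\mathrm{STAB}(G)$ be the convex hull of the incidence
vectors of its independent sets. \citet{goos2018} construct an infinite family of
bounded-degree graphs $G$ on $k$ vertices for which every linear extended
formulation of $\mathrm{STAB}(G)$ has $2^{\Omega(k/\log k)}$ inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:xc}]
Take such a graph, with vertex set $Z$, and let $e(S)$ count the edges inside
$S\subseteq Z$. Add two isolated players $h$ and $d$, so that $n=k+2$. Give $h$
mass $k+1$, all other players mass $1$, and all edges penalty $2$. For
$j=1,\dots,k$, player $h$ owns a project of size $k+1+j$ and profit $j$. It also
owns a project of size $2k+2$ and profit $2k+1+2e(Z)$. This is a conflict system,
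and Lemma~\ref{lem:realize} gives an instance with $O(n)$ items, $U\le2$ and
polynomial data. In it, $\Delta(N)=2k+1$, every proper coalition has
$\Delta\le k$, every coalition without $h$ has $\Delta\le0$, and
\[
 \Delta(\{h\}\cup S)=|S|-2e(S)\qquad\forall S\subseteq Z.
\]

Work in surplus coordinates. Intersect the Core of $N$ with $\xi_h=1$ and
$\xi_i\le1$ for $i\in Z$, and map the result to $w=(1-\xi_i)_{i\in Z}$. We claim
that the image is
\[
 \mathcal{A}:=\{w\ge0:\ w(S)\le1\text{ for all independent }S\subseteq Z\}.
\]
The Core inequality for $\{h\}\cup S$ reads $w(S)\le1+2e(S)$, so the image lies
in $\mathcal{A}$. Conversely, let $w\in\mathcal{A}$, and note that $w_i\le1$ for
all $i$. Set $\xi_h=1$, $\xi_i=1-w_i$ for $i\in Z$, and $\xi_d=k+w(Z)$. Then
$\xi\ge0$ and $\xi(N)=2k+1$. The Core inequalities hold for coalitions without
$h$ because $\xi\ge0$, and for proper coalitions containing $d$ because
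$\xi_d\ge k$. Any $S\subseteq Z$ becomes independent after deleting at most
$e(S)$ vertices, so $w(S)\le1+e(S)$. This gives the remaining inequalities and
proves the claim.

Suppose the Core has an extended formulation with $r$ inequalities. Then
$\mathcal{A}$ has one with $r+k$. By anti-blocking duality
\citep{fulkerson1971},
\[
 \mathrm{STAB}(G)=\Bigl\{x\ge0:\ \max_{w\in\mathcal{A}}w\cdot x\le1\Bigr\}.
\]
The set $\mathcal{A}$ is a nonempty polytope, so the maximum is at most $1$
exactly when the dual of this linear program, written over the extended
formulation, has a solution of value at most $1$ \citep{martin1991}. That
condition consists of linear equations in $x$ and the multipliers, $r+k$ sign
constraints, and one further inequality. Together with $x\ge0$ it is an extended
formulation of $\mathrm{STAB}(G)$ with $r+2k+1$ inequalities. Hence
$r=2^{\Omega(n/\log n)}$.
\end{proof}

\end{document}
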